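\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\np}{\ensuremath{\mathsf{NP}}}
\newcommand{\p}{\ensuremath{\mathsf{P}}}
\newcommand{\fpt}{\ensuremath{\mathsf{FPT}}}
\newcommand{\wone}{\ensuremath{\mathsf{W[1]}}}
\newcommand{\RM}{\textnormal{\textsc{RP(Max-M)}}}
\newcommand{\RMB}{\textnormal{\textsc{RP(Max-BM)}}}
\newcommand{\RPM}{\textnormal{\textsc{RP(Perfect-M)}}}
\newcommand{\RPB}{\textnormal{\textsc{RP(Perfect-BM)}}}
\newcommand{\C}{\mathcal C}
\newcommand{\Lam}{\mathcal L}
\newcommand{\poly}{|\mathcal I|^{O(1)}}
\newcommand{\problembox}[3]{\par\medskip\noindent
\begin{tabularx}{\linewidth}{|lX}
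\multicolumn{2}{@{}l}{\textsc{#1}}\\[1ex]
\textbf{Given:}&#2\\[1ex]
\textbf{Goal:}&#3
\end{tabularx}\par\medskip}

\title{Complexity dichotomies for response problems:\\ maximum-weight and perfect matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a matching response problem, a leader selects a matching among her edges and a follower extends it optimally with his edges. The leader wants the extension to contain all mandatory edges and no forbidden edge. Buchheim, Duer, Ley, Merkert, and Muluk proved that this problem is \np-hard in general and fixed-parameter tractable in the number $m$ of non-mandatory follower's edges.
We determine, for every subgraph-closed restriction on these edges, whether the problem is polynomial-time solvable or \np-complete. For maximum-weight matchings, what matters is the maximum number $\lambda$ of vertex-disjoint two-edge paths that they contain. We give a deterministic algorithm with running time $m^{O(\lambda)}$ and, for integer weights up to $W$, a randomized one with running time $(\lambda+W)^{O(\lambda)}$, both up to polynomial factors. With respect to $\lambda$ alone, the problem is \wone-hard. For perfect matchings, more classes are tractable, and hardness is caused by exactly two kinds of subgraphs.
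\end{abstract}

\section{Introduction}

Bilevel optimization models the decision of a leader who knows that a follower will afterwards optimize his own objective subject to her choice. The leader's constraints thus involve the optimal solutions of a second problem. As a result, her task can be hard even if the follower's task is easy, and it is natural to ask which restrictions make it easy again.

In a partitioned-items problem, each player owns a part of the ground set of a combinatorial problem, and their two choices must combine to a feasible solution. Hardness results are known in this model for assignments~\cite{GK,FMW}, spanning trees~\cite{BHH}, shortest paths~\cite{HW}, and independent sets~\cite{Muluk}.

In the corresponding \emph{response problem}, the follower's items are classified as mandatory, forbidden, or neutral, and the leader only wants to obtain a reaction that respects this classification. Buchheim, Duer, Ley, Merkert, and Muluk~\cite{BDLMM} studied it for matchings under bounds on the number of edges of each type. For maximum-weight matchings, they proved \np-hardness if all follower's edges are forbidden, and also if just one edge is mandatory or forbidden. On the positive side, they showed fixed-parameter tractability in the number $m$ of non-mandatory follower's edges~\cite[Corollary~3.8]{BDLMM}. For perfect matchings, the number of neutral edges suffices as a parameter~\cite[Corollary~3.9]{BDLMM}.

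A related line of work asks which side constraints can be added to a single-level matching problem without losing tractability. Classifications exist for degree constraints~\cite{Cornuejols}, for Boolean constraints with two occurrences per variable to a large extent~\cite{Feder}, and for rainbow matchings~\cite{HJM}. Matching programs with few additional rows or columns are treated in~\cite{LL}. In these problems, the side constraints are given explicitly. In a response problem, they arise from the optimality of the follower's matching and can couple arbitrarily many of the leader's decisions.

In this paper, we replace the bound on the number of non-mandatory edges by an arbitrary subgraph-closed restriction on the labeled graph that they form, and we classify all such restrictions. For maximum-weight matchings, let $\lambda$ be the maximum number of vertex-disjoint two-edge paths in this graph. We solve the problem in time $m^{O(\lambda)}$, up to a polynomial factor. This implies the fixed-parameter tractability in $m$, and it gives polynomial time for many classes with unbounded $m$. On every subgraph-closed class with unbounded $\lambda$, the problem is \np-complete. For bounded integer weights, we obtain a randomized fixed-parameter algorithm with respect to $\lambda$, whereas polynomially large weights lead to \wone-hardness. For perfect matchings, we prove a second dichotomy with a different boundary. We also show that a single mandatory or forbidden edge makes the maximum-weight version hard even for unit weights and maximum degree three, with the follower's edges forming a tree.

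The main step for maximum-weight matchings is a certificate for the follower's optimality that consists of only $O(\lambda)$ prices. Once the certificate is fixed, each remaining condition involves at most two vertices, and the leader's task becomes a matching problem.

Section~\ref{sec:rp} introduces the problems and our parameters. Section~\ref{sec:matching} states the dichotomies and proves first the hardness results and then the algorithmic ones. Section~\ref{sec:conclusion} gives a summary and open questions. Three auxiliary lemmas are proved in the appendix.

\section{Response Problems}\label{sec:rp}

We use the notation of~\cite{BDLMM}. Input graphs are simple, $V(M)$ is the set of endpoints of an edge set $M$, and $[n]=\{1,\dots,n\}$. Subgraphs need not be induced, and disjoint subgraphs are vertex-disjoint. The classes of a partition may be empty.

\problembox{Matching Response Problem: RP(Max-M)}
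{A graph $G=(V,I)$, a partition $I=I_\ell\,\dot\cup\,I_f$ into leader's and follower's edges, weights $d\colon I_f\to\mathbb Q$, and a partition $I_f=I_0\,\dot\cup\,I_1\,\dot\cup\,I_*$ into forbidden, mandatory, and neutral edges.}
{Decide whether there is a matching $X\subseteq I_\ell$ such that some maximum-weight matching $Y$ of $(V,I_f)-V(X)$ satisfies $I_1\subseteq Y\subseteq I_1\cup I_*$.}

\noindent
We call such an $X$ \emph{successful}. In \RPM, the response $Y$ must instead be a minimum-weight perfect matching of $(V,I_f)-V(X)$. The restrictions to bipartite graphs are denoted by \RMB\ and \RPB. An instance is \emph{complete} if $I_*=\emptyset$, and \emph{partial} otherwise. All these problems belong to \np. We work in the optimistic setting just defined. By~\cite[Corollary~2.1]{BDLMM}, results that do not restrict $d$ also hold in the pessimistic setting.

We may assume that $I_1$ is a matching, since otherwise the answer is no, and that no leader's edge meets $V(I_1)$, since such edges are useless. By scaling, we assume that $d$ is integral. We write $W\geq1$ for an integer upper bound on $d$, and $|\mathcal I|$ for the encoding length of the instance.

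\paragraph{Non-mandatory edges}
Let $F$ be the graph formed by $I_f$ and let $N$ be the graph formed by $I_0\cup I_*$, both without isolated vertices. We regard $N$ as a \emph{labeled graph}, in which every edge is labeled forbidden or neutral. A class of labeled graphs is \emph{monotone} if it is closed under isomorphism and taking subgraphs. Bounds on $|I_0|$, on $|I_*|$, or on their sum define monotone classes.

Three kinds of subgraphs will matter. A $P_3$ is a path with two edges, and $\lambda$ denotes the maximum number of disjoint copies of $P_3$ in $N$. A \emph{link} is a path with three edges whose middle edge is neutral. A \emph{$k$-spider} consists of $k$ links, its \emph{legs}, that share one end, its \emph{center}, and are otherwise disjoint.

\paragraph{Terminals}
A \emph{terminal} is a vertex incident to both a leader's and a follower's edge. These are the only vertices of $F$ that the leader can cover. Let $t$ be their number, and let $\kappa$ be the maximum number of disjoint connected subgraphs of $F$ that contain at least three terminals each. Our algorithms for \RM\ use $\kappa$, which is never larger than $\lambda$.

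\begin{proposition}\label{prop:parameters}
We have $\kappa\leq\lambda$ and $3\kappa\leq t\leq2\min\{|I_0|+|I_*|,\,|I_\ell|\}$.
\end{proposition}
\begin{proof}
No terminal lies in $V(I_1)$, which gives the upper bound on $t$; the lower bound is clear. Consider a connected subgraph of $F$ without two adjacent non-mandatory edges. Since $I_1$ is a matching, it is a path or a cycle, and terminals have degree at most one in it. It therefore contains at most two terminals. Hence every subgraph counted by $\kappa$ contains a $P_3$ of~$N$.
\end{proof}

\section{Matching Response Problems}\label{sec:matching}

Our main result is the following classification. It places no restriction on the leader's edges, the mandatory edges, or the weights.

\begin{theorem}\label{thm:main}
Let $\C$ be a monotone class of labeled graphs, and consider the instances with $N\in\C$.
\begin{enumerate}
\item[(a)] If, for every $k$, some member of $\C$ contains $k$ disjoint copies of $P_3$, then \RMB\ is \np-complete. Otherwise, \RM\ is polynomial-time solvable.
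\item[(b)] If, for every $k$, some member of $\C$ contains $k$ disjoint links or two disjoint $k$-spiders, then \RPB\ is \np-complete. Otherwise, \RPM\ is polynomial-time solvable.
\end{enumerate}
\end{theorem}

The \np-hardness proofs start from the following problem.

\problembox{$(2,1)$-Sat}
{A CNF formula with two or three literals per clause in which every variable occurs twice positively and once negatively.}
{Decide whether the formula is satisfiable.}

\noindent
It is \np-complete by the standard reduction from \textsc{3-Sat} that replaces the occurrences of a variable by new variables linked in a cycle of implications~\cite{Tovey}; afterwards, one negates variables as needed. We denote the positive occurrences of $x$ by $x_1,x_2$ and the negative one by $x_3$, and we view clauses as sets of occurrences. A set of occurrences is \emph{consistent} if it never contains $x_3$ together with $x_1$ or $x_2$. The formula is satisfiable if and only if some consistent set meets every clause.

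\subsection{Complete Response Setting}

If $I_f=I_0$ and all weights are positive, the question is whether $I_\ell$ contains a maximal matching of $G$. Casel et al.~\cite[Theorem~25]{CFKMS} proved this \np-complete on bipartite graphs of maximum degree three; see also~\cite[Theorem~3.2]{BDLMM}. We give a short reduction in the same spirit, because we need to control the graph $N$.

We use the following \emph{clause gadget} on a nonempty vertex set $C$ of a bipartite graph with sides $V^-$ and $V^+$. For $o\in C\cap V^-$, let $\tilde o=o$. For $o\in C\cap V^+$, add a path $o,w_o,p_o,\tilde o$ on three new vertices. Its first two edges belong to the leader, and $p_o\tilde o$ is forbidden and has weight one. Finally, join all vertices $\tilde o$ by a path of leader's edges, with one new vertex between any two consecutive ones. The graph remains bipartite. In our constructions, the vertices of $C$ have no other leader's edges.

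\begin{lemma}\label{lem:gadget}
A leader's matching that meets all forbidden edges of the gadget misses a vertex of $C$. Conversely, for each $o^*\in C$, some leader's matching in the gadget meets all its forbidden edges and covers exactly $C\setminus\{o^*\}$ within $C$.
\end{lemma}
\begin{proof}
If $o\in C\cap V^+$ is covered, then $p_o$ is not, so $\tilde o$ must be covered. Covering $C$ thus requires matching all $|C|$ vertices $\tilde o$ to their $|C|-1$ neighbors on the path, which is impossible. For the converse, match all $\tilde o$ with $o\neq o^*$ along the path. For $o\in C\cap V^+$, add $ow_o$ if $o\neq o^*$, and $w_op_o$ if $o=o^*$.
\end{proof}

\begin{theorem}\label{thm:maxhard}
If $\lambda$ is unbounded on a monotone class $\C$, then \RMB\ is \np-hard on the instances with $N\in\C$, even when $d\equiv1$.
\end{theorem}
\begin{proof}
Given a $(2,1)$-\textsc{Sat} formula, we first build a complete instance. For each variable $x$, take vertices $x_1,x_2\in V^-$ and $x_3\in V^+$, with forbidden edges $x_1x_3$ and $x_2x_3$ of weight one. Add a clause gadget for every clause. A leader's matching is successful if and only if it meets all forbidden edges. It meets those of the variables exactly if the uncovered occurrences are consistent. By Lemma~\ref{lem:gadget}, a successful matching exists if and only if the formula is satisfiable.

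We now make the labels irrelevant. Every component of $F$ is a star with a center $c$ and one or two leaves. Replace its edges by a path $c,v,u$ with new vertices $v,u$ and by edges from $u$ to the leaves. All weights are one, and only $uv$ is mandatory. The edge $uv$ is an optimal response in this component if and only if the leader covers $c$ or all leaves. This is the same condition as before, and the graph is still bipartite.

Every non-mandatory edge is now adjacent to a mandatory edge, so its label does not affect the answer. Moreover, each component of $N$ has at most two edges. By the pigeonhole principle, there is a fixed labeling of $P_3$ such that $\C$ contains all disjoint unions of copies of it. Labeling the components of $N$ accordingly gives $N\in\C$.
\end{proof}

The same gadget shows that a dependence of the exponent on $\lambda$ is to be expected for general weights.

\begin{theorem}\label{thm:wone}
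Deciding whether an $n$-vertex graph has a clique of size $q$ reduces in polynomial time to complete \RMB\ with $\lambda\leq2q$ and weights in $[n+1]$. In particular, complete \RMB\ is \wone-hard with respect to $\lambda$.
\end{theorem}
\begin{proof}
Let $H$ be a graph on $[n]$, where $n,q\geq2$. We look for $\tau_1,\dots,\tau_q\in[n]$ that are pairwise adjacent. Equivalently, for all $i<j$ and all $(a,b)\in[n]^2$ with $ab\notin E(H)$, including $a=b$, we require
\[
(\tau_i\geq a+1)\vee(\tau_i\leq a-1)\vee(\tau_j\geq b+1)\vee(\tau_j\leq b-1).
\]
We omit the literals whose bound lies outside $[n]$.

For each $i\in[q]$, create a mandatory edge $u_iv_i$ of weight $n+1$. Each occurrence of a literal $\tau_i\geq c$ becomes a new vertex joined to $u_i$ by a forbidden edge of weight $c$. Each occurrence of a literal $\tau_i\leq c'$ becomes a new vertex joined to $v_i$ by a forbidden edge of weight $n+1-c'$. Add a clause gadget for every clause. Every $P_3$ of $N$ contains some $u_i$ or $v_i$, so $\lambda\leq2q$.

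The edge $u_iv_i$ can only be beaten by a pair of edges, one at $u_i$ and one at $v_i$. Such a pair has weight $c+n+1-c'$, which exceeds $n+1$ exactly if $c>c'$. Hence $u_iv_i$ is an optimal response in its component if and only if some $\tau_i\in[n]$ satisfies all uncovered literals of that component. By Lemma~\ref{lem:gadget}, the leader can succeed if and only if all clauses can be satisfied simultaneously.
\end{proof}

As the parameter grows only linearly, an algorithm with running time $f(\lambda)|\mathcal I|^{o(\lambda)}$ would yield one with running time $g(q)n^{o(q)}$ for \textsc{Clique}.

\subsection{Partial Response Setting}

The hardness proof for a single mandatory or forbidden edge in~\cite[Theorem~3.4 and Corollary~3.5]{BDLMM} uses three different weights and unbounded degrees. Neither is needed.

\begin{theorem}\label{thm:single}
\RMB\ is \np-hard when $(|I_0|,|I_1|)=(0,1)$, and also when $(|I_0|,|I_1|)=(1,0)$, even if $d\equiv1$, the graph $G$ has maximum degree three, $F$ is a tree, and $I_\ell$ is a matching.
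\end{theorem}
\begin{proof}
Given a $(2,1)$-\textsc{Sat} formula, introduce a Boolean variable $e_o$ for every occurrence $o$, and let
\[
\Psi=\bigwedge_x\bigl(e_{x_3}\vee(e_{x_1}\wedge e_{x_2})\bigr)\ \wedge\ \bigwedge_C\ \bigvee_{o\in C}\neg e_o .
\]
This says that the occurrences $o$ with $e_o$ false are consistent and meet every clause $C$. So $\Psi$ is satisfiable if and only if the given formula is.

Write $\Psi$ as a tree of binary gates whose root $v_0$ is a conjunction. Subdivide edges so that conjunctions and negative literals have even depth, while disjunctions and positive literals have odd depth. A subdivision vertex takes the value of its child. Attach a path $v_0,v_1,v_2$ with two new vertices, and let $F$ be the resulting tree, with unit weights. Each $e_o$ occurs once positively and once negatively in $\Psi$; join these two leaves by a leader's edge. The graph is bipartite and has maximum degree three. We identify $X\subseteq I_\ell$ with the assignment in which $e_o$ is true exactly if its edge belongs to $X$.

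Delete $V(X)$ from the formula tree. Call a remaining vertex \emph{loose} if some maximum matching of its subtree misses it; deleted leaves are not loose. The matching number of the subtree of an inner vertex is the sum of those of its children's subtrees, plus one if some child is loose. Thus an inner vertex is loose if and only if no child is loose. By induction from the leaves, a vertex of even depth is loose if and only if it evaluates to true, and a vertex of odd depth is loose if and only if it evaluates to false.

Every maximum matching of $F-V(X)$ contains exactly one of $v_0v_1$ and $v_1v_2$. One containing $v_0v_1$ exists if and only if $v_0$ is loose, that is, if and only if $X$ satisfies $\Psi$. It remains to make either $v_0v_1$ mandatory or $v_1v_2$ forbidden, and all other follower's edges neutral.
\end{proof}

For perfect matchings, the follower can only deviate along alternating cycles. This leads to different obstructions.

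\begin{theorem}\label{thm:perfecthard}
Let $\C$ be a monotone class such that, for every $k$, some member contains $k$ disjoint links or two disjoint $k$-spiders. Then \RPB\ is \np-hard on the instances with $N\in\C$, even with weights in $\{0,1\}$.
\end{theorem}
\begin{proof}
By monotonicity and the pigeonhole principle, one of the following holds.
\begin{enumerate}
\item[(A)] For some fixed labeled link, $\C$ contains all disjoint unions of copies of it.
\item[(B)] For two fixed labeled legs and every $k$, the class $\C$ contains the disjoint union of the two $k$-spiders built from these legs.
\end{enumerate}
Given a $(2,1)$-\textsc{Sat} formula, we construct a digraph $H$. For each variable $x$, it has the nodes $x_1,x_2,x_3$, two auxiliary nodes $f_x,h_x$, and the arcs
\[
(h_x,x_1),\quad(h_x,x_2),\quad(x_1,f_x),\quad(x_2,f_x),\quad(f_x,x_3),\quad(x_3,h_x).
\]
In case~(A), subdivide every arc by an auxiliary node. In case~(B), subdivide only the arcs incident to the nodes $f_x$, and identify all nodes $h_x$ into one node $h$. In both cases, a set $O$ of occurrences is consistent if and only if $O$ and the auxiliary nodes together induce an acyclic subgraph of $H$. In case~(B), this holds because every directed cycle passes through $h$ exactly once.

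Replace each node $v$ by an edge $v^-v^+$. It is neutral with weight one if $v$ is an occurrence, and mandatory with weight zero otherwise. Replace each arc $(v,w)$ by a non-mandatory edge $v^+w^-$ of weight zero. Every arc has an auxiliary end, so these last edges cannot belong to a response containing $I_1$, and their labels are irrelevant. For each clause $C$ and each sign $\sigma\in\{-,+\}$, join the vertices $o^\sigma$, $o\in C$, by a path of leader's edges with one new vertex between any two consecutive ones. The resulting graph is bipartite.

A desired response $Y$ consists of $I_1$ and the edges $o^-o^+$ for some set $O$ of occurrences. The leader can perfectly match the remaining vertices if and only if $O$ contains exactly one occurrence of each clause. The $Y$-alternating cycles in $F$ correspond to the directed cycles of $H$ on $O$ and the auxiliary nodes. Each of them uses an occurrence, so exchanging along it decreases the weight. Hence $Y$ is optimal if and only if $O$ is consistent, and the reduction is correct.

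In case~(A), the components of $N$ are links with middle edges $o^-o^+$ and paths with at most two edges. In case~(B), they are two spiders with centers $h^+$ and $h^-$, whose legs have the middle edges $o^-o^+$, and again paths with at most two edges. Each of these short paths can be embedded into an additional link, or into an additional leg without its center. We can therefore choose the irrelevant labels so that $N\in\C$.
\end{proof}

\subsection{Parameterized Results}

We now turn to the algorithms, beginning with maximum-weight matchings.

\begin{theorem}\label{thm:algorithm}
\RM\ can be solved
\begin{enumerate}
\item[(a)] deterministically in time $(t+1)^{O(\kappa)}\poly$, and
\item[(b)] in time $(\kappa+W)^{O(\kappa)}\poly$ by a randomized algorithm that rejects all no-instances and accepts each yes-instance with probability at least $1/2$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:parameters}, both bounds hold with $\lambda$ in place of $\kappa$. Part~(a) also implies the fixed-parameter tractability of \RM\ in $|I_0|+|I_*|$ and in $|I_\ell|$ shown in~\cite{BDLMM}.

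For $U\subseteq V(F)$, let $\mu(U)$ be the maximum weight of a matching in $F[U]$. We call $U$ \emph{good} if some matching of $F[U]$ of weight $\mu(U)$ contains no forbidden edge and every mandatory edge with an end in $U$. This can be tested by two maximum-weight matching computations. A leader's matching $X$ is successful if and only if $V(F)\setminus V(X)$ is good. This settles the case $t=0$, so we assume $t\geq1$.

By Lemma~\ref{lem:frame}, we can compute a set $D\subseteq V(F)$ of size $\delta\leq12\kappa$ such that every component of $F-D$ contains at most two terminals. Group the components into \emph{parts} $K_1,\dots,K_r$, with $1\leq r\leq t$, by putting those with terminals into separate parts and all others into $K_1$. No follower's edge joins two different parts. Let $T_i$ be the set of terminals in $K_i$, so $|T_i|\leq2$. We call the subsets of $T_i$ the \emph{states} of part $i$.

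A leader's matching leaves a set $U=D'\cup Q_1\cup\dots\cup Q_r$ to the follower, where $D'\subseteq D$ and $Q_i=K_i\setminus S_i$ for a state $S_i$. An \emph{allocation} is a partition $(A_1,\dots,A_r)$ of $D'$. We have
\begin{equation}\label{eq:allocation}
\mu(U)=\max_{(A_1,\dots,A_r)}\ \sum_{i=1}^r\mu(Q_i\cup A_i).
\end{equation}
Indeed, matchings of the sets $Q_i\cup A_i$ can be united. Conversely, given a matching of $F[U]$, put the vertices of $D'$ that are matched into $Q_i$ into $A_i$, and all remaining ones into $A_1$. We call an allocation \emph{optimal} if it attains the maximum. The same two constructions show:
\begin{equation}\label{eq:good}
\text{$U$ is good}\iff\text{for some optimal allocation, all sets $Q_i\cup A_i$ are good.}
\end{equation}

It remains to express optimality by conditions on the individual parts. Recall that a family of sets is \emph{laminar} if any two members are disjoint or nested. A \emph{price system} on $D'$ consists of a laminar family $\Lam$ of nonempty subsets of $D'$ and of nonnegative numbers $y_a$ for $a\in D'$ and $z_L$ for $L\in\Lam$. A \emph{role} is a pair $\rho=(A_\rho,\Lam_\rho)$ with $A_\rho\subseteq D'$ and $\Lam_\rho\subseteq\Lam$. Let $\chi_\rho$ be the indicator function of $\Lam_\rho$. For $A\subseteq D'$, put
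\[
p_\rho(A)=y(A)-y(A_\rho)+\sum_{L\in\Lam}z_L\left\lfloor\frac{|L\cap A|-|L\cap A_\rho|+\chi_\rho(L)}2\right\rfloor .
\]
A subset $Q$ of a part \emph{supports} $\rho$ if
\begin{equation}\label{eq:support}
\mu(Q\cup A)-\mu(Q\cup A_\rho)\leq p_\rho(A)\qquad\text{for all }A\subseteq D'.
\end{equation}

\begin{lemma}\label{lem:prices}
An allocation $(A_1,\dots,A_r)$ is optimal if and only if there are a price system $(\Lam,y,z)$ and a partition $(\Lam_1,\dots,\Lam_r)$ of $\Lam$ such that each $Q_i$ supports $\rho_i=(A_i,\Lam_i)$. In this case, all prices can be chosen from $\{0,\dots,W\}$.
\end{lemma}
\begin{proof}
Suppose that such prices exist, and let $(A_1',\dots,A_r')$ be any allocation. In $\sum_i p_{\rho_i}(A_i')$, the terms involving $y$ cancel. For each $L$, the arguments of the floor functions add up to $1/2$, so the floors add up to at most zero. Summing~\eqref{eq:support} gives $\sum_i\mu(Q_i\cup A_i')\leq\sum_i\mu(Q_i\cup A_i)$.

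Conversely, let the allocation be optimal, and write $Z_i=Q_i\cup A_i$. Take the integral optimal dual solution $(y,\zeta)$ for $F[U]$ provided by Lemma~\ref{lem:dual}, and let $\mathcal B$ be the laminar family of odd sets $B$ with $\zeta_B>0$. For $Z\subseteq U$, define
\[
\pi(Z)=y(Z)+\sum_{B\in\mathcal B}\zeta_B\left\lfloor\frac{|B\cap Z|}2\right\rfloor .
\]
Summing the dual constraints over a matching of $F[Z]$ shows $\mu(Z)\leq\pi(Z)$. Consequently,
\[
\mu(U)=\sum_i\mu(Z_i)\leq\sum_i\pi(Z_i)\leq\pi(U)=\mu(U).
\]
Equality in the first inequality gives $\mu(Z_i)=\pi(Z_i)$ for all $i$. Equality in the second means that, for each $B\in\mathcal B$, the number $|B\cap Z_i|$ is odd for exactly one $i$. We call this $i$ the \emph{owner} of $B$.

Let $\Lam$ be the family of nonempty traces $B\cap D'$ with $B\in\mathcal B$; it is laminar. We claim that sets with the same nonempty trace have the same owner. Two such sets are nested, say $B'\subsetneq B$, and $B\setminus B'$ avoids $D'$. Each component of $F[B\setminus B']$ thus lies in a single $Q_i$, and it has even order by Lemma~\ref{lem:dual}. So $|B\cap Z_i|$ and $|B'\cap Z_i|$ have the same parity for all $i$, as claimed.

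Let $\Lam_i$ consist of the traces with owner $i$, let $z_L$ be the sum of $\zeta_B$ over the sets with trace $L$, and keep the values $y_a$ for $a\in D'$. If $B$ has trace $L\in\Lam$ and $A\subseteq D'$, then
\[
|B\cap(Q_i\cup A)|=|B\cap Z_i|+|L\cap A|-|L\cap A_i|
\quad\text{and}\quad
|B\cap Z_i|\equiv\chi_{\rho_i}(L)\pmod2 .
\]
Sets with empty trace contribute equally to $\pi(Q_i\cup A)$ and $\pi(Z_i)$. Hence
\[
\mu(Q_i\cup A)-\mu(Z_i)\leq\pi(Q_i\cup A)-\pi(Z_i)=p_{\rho_i}(A).
\]

Finally, if $y_a>W$, decreasing $y_a$ by one preserves dual feasibility. If $z_L>W$, so does decreasing $\zeta_B$ by one for the smallest $B$ with trace $L$, because an edge inside $B$ lies inside all sets with this trace. Both changes would contradict dual optimality.
\end{proof}

Since $|\Lam|\leq2\delta$, all but at most $3\delta$ parts receive the \emph{idle} role $(\emptyset,\emptyset)$. For this role, polynomially many inequalities suffice.

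\begin{lemma}\label{lem:idle}
If $\rho$ is idle and~\eqref{eq:support} holds for all $A$ with $|A|\leq2$, then $Q$ supports $\rho$.
\end{lemma}
\begin{proof}
The function $p_\rho(A)=y(A)+\sum_Lz_L\lfloor|L\cap A|/2\rfloor$ is nonnegative and superadditive on disjoint sets. Given $A\subseteq D'$, let $M$ and $M'$ be maximum-weight matchings of $F[Q]$ and $F[Q\cup A]$. For a component $P$ of $M\mathbin\triangle M'$, let $A_P=A\cap V(P)$. As $M$ misses $A$, the vertices of $A_P$ are ends of $P$, so $|A_P|\leq2$. Moreover, $M\mathbin\triangle P$ is a matching of $F[Q\cup A_P]$. Therefore,
\[
\mu(Q\cup A)-\mu(Q)=\sum_P\bigl(d(M\mathbin\triangle P)-d(M)\bigr)\leq\sum_Pp_\rho(A_P)\leq p_\rho(A).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}(a)]
The algorithm has three nested steps.

First, enumerate a set $D'\subseteq D$, an allocation of $D'$, a laminar family $\Lam$ on $D'$, and a partition $(\Lam_1,\dots,\Lam_r)$ of $\Lam$. For each of the at most $3\delta$ non-idle parts, also enumerate a state $S_i$ such that $(K_i\setminus S_i)\cup A_i$ is good. A laminar family is described by a rooted forest with $O(\delta)$ nodes, so there are $(r+\delta+1)^{O(\delta)}$ choices in total.

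Second, regard $(y,z)$ as a vector of at most $3\delta$ real unknowns. Each inequality in~\eqref{eq:support} is linear in these unknowns and can be written down in polynomial time. Let $P$ be the polyhedron of nonnegative price vectors for which $K_i\setminus S_i$ supports its role for every non-idle part. It is described by $2^{O(\delta)}$ inequalities. Next, consider the inequalities~\eqref{eq:support} for all idle parts, all their states, and all $A$ with $|A|\leq2$. Their slacks are $h\leq4r(\delta+1)^2$ affine functions of $(y,z)$.

By the usual bound for hyperplane arrangements, $h$ affine functions on $\mathbb R^q$ have at most $(2h+1)^q$ sign vectors in $\{-,0,+\}^h$. We list the sign vectors attained on $P$ by inserting the functions one at a time and testing the three extensions of each current sign vector by linear programming. Strict inequalities are handled by maximizing a common slack. This takes time $(r+\delta+1)^{O(\delta)}\poly$.

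Third, fix one of the sign vectors. By Lemma~\ref{lem:idle}, it determines, for each idle part $i$, the states $S$ for which $K_i\setminus S$ supports the idle role. Call such a state \emph{permitted} if $K_i\setminus S$ is also good. For a non-idle part, only $S_i$ is permitted. Accept if there is a leader's matching $X$ such that $V(X)\cap D=D\setminus D'$ and all states $V(X)\cap T_i$ are permitted. This is decided in polynomial time by Lemma~\ref{lem:selection}(a), applied to the sets $T_i$ and the singletons of $D$.

If the algorithm accepts, choose any point of $P$ with the given sign vector. For these prices, each $Q_i=K_i\setminus V(X)$ supports its role. By Lemma~\ref{lem:prices}, the allocation is optimal, and $X$ is successful by~\eqref{eq:good}. Conversely, for a successful $X$, statement~\eqref{eq:good} and Lemma~\ref{lem:prices} provide choices in the first step and a point of $P$ whose sign vector leads to acceptance. The time bound follows from $r\leq t$ and $\delta\leq12\kappa\leq4t$.
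\end{proof}

For part~(b), we can enumerate the prices directly, but we cannot afford to enumerate the non-idle parts. We find them by combining color-coding~\cite{AYZ} with exact-weight matching.

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}(b)]
If all terminals lie in $D$, we test each of the $2^\delta$ possibilities for $V(X)\cap D$ using Lemma~\ref{lem:selection}(a). Otherwise, all sets $T_i$ are nonempty, and we proceed as follows.

Enumerate $D'\subseteq D$, a price system on $D'$ with values in $\{0,\dots,W\}$, and non-idle roles $\rho_1,\dots,\rho_s$ whose first entries partition $D'$ and whose second entries partition $\Lam$. Here $s\leq3\delta$, and there are $(\delta+W)^{O(\delta)}$ choices. Say that a state $S$ of part $i$ \emph{fits} a role $\rho$ if $K_i\setminus S$ supports $\rho$ and $(K_i\setminus S)\cup A_\rho$ is good. This can be tested in time $2^\delta\poly$.

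By~\eqref{eq:good} and Lemma~\ref{lem:prices}, we have a yes-instance if and only if, for one of the enumerated choices, there are
\begin{itemize}
\item a leader's matching $X$ with $V(X)\cap D=D\setminus D'$, and
\item an assignment of $\rho_1,\dots,\rho_s$ to distinct parts, all other parts being idle,
\end{itemize}
such that each state $V(X)\cap T_i$ fits the role of part $i$.

We search for these objects using Lemma~\ref{lem:selection}(b). Each singleton of $D$ has one option, of weight zero, prescribed by $D'$. Part $i$ has the option $(S,0)$ for every state $S$ that fits the idle role. If $s\geq1$, each part also draws a pair $(j,S)\in[s]\times2^{T_i}$, uniformly and independently. If $S$ fits $\rho_j$, the part receives the additional option $(S,\,r2^s+2^{j-1})$. At most one state of each part occurs in two options, so the lemma applies. We ask for a selection of weight
\[
b=s\cdot r2^s+(2^s-1).
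\]

Suppose that a selection uses $n_j$ options belonging to $\rho_j$. Since $\sum_jn_j\leq r$, we have $\sum_jn_j2^{j-1}<r2^s$. Its weight is therefore $b$ if and only if
\[
\sum_jn_j=s\quad\text{and}\quad\sum_jn_j2^{j-1}=2^s-1.
\]
This holds exactly if all $n_j$ equal one: otherwise, merging two equal summands would express $2^s-1$ as a sum of fewer than $s$ powers of two. So every selection of weight $b$ yields the objects above.

Conversely, suppose that these objects exist. With probability at least $(4s)^{-s}$, read as one for $s=0$, all $s$ non-idle parts draw their correct role and state. A selection of weight $b$ then exists, and it is detected with probability at least $1/2$. With $2(4s)^s$ independent repetitions, the failure probability is at most $1/e$. All weights are at most $r2^{O(\delta)}$, which gives the claimed running time.
\end{proof}

For perfect matchings, the follower's graph need not fall apart into small pieces in the tractable cases. We use an exchange argument instead.

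\begin{theorem}\label{thm:perfectalg}
Given $k\geq1$ such that $N$ contains neither $k$ disjoint links nor two disjoint $k$-spiders, \RPM\ can be solved in time $(|I_*|+1)^{O(k^4)}\poly$.
\end{theorem}
\begin{proof}
Call a matching $Y\subseteq I_f$ \emph{stable} if it is a minimum-weight perfect matching of $F[V(Y)]$. Equivalently, $F$ has no \emph{improving cycle}, that is, no $Y$-alternating cycle whose exchange decreases the weight. Subsets of stable matchings are stable. We have to find a stable $Y$ with $I_1\subseteq Y\subseteq I_1\cup I_*$ such that the leader can perfectly match $V\setminus V(Y)$.

Let $D$ now be the vertex set of a maximal family of disjoint links, so $|D|<4k$. For each $a\in D$, greedily construct a maximal spider, possibly without legs, that has center $a$ and no other vertex in $D$. Call $a$ \emph{heavy} if this spider has at least $4k$ legs. At most one vertex is heavy. Otherwise, $k$ legs of one such spider would meet at most $3k$ legs of another, leaving two disjoint $k$-spiders. Let $D^+$ be the union of $D$ and the vertex sets of the spiders of all non-heavy vertices. Then $|D^+|=O(k^2)$.

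A link $a,u,v,b$ is \emph{anchored at $(a,b)$} if $a\in D$, $b\in D^+$, and $u,v\notin D^+$. Its \emph{cost} is $d(au)-d(uv)+d(vb)$. Any link whose middle edge avoids $D^+$ has an end $a\in D$, by the maximality of the family of links. If $a$ is not heavy, then its other end lies in $D^+$, by the maximality of the spider at $a$. So every such link is anchored or ends at the heavy vertex.

We enumerate all stable matchings $Y_0$ with $I_1\subseteq Y_0\subseteq I_1\cup I_*$ that have at most
\[
|D^+|+4k|D||D^+|=O(k^4)
\]
neutral edges. Given $Y_0$, call a neutral edge $e$ \emph{admissible} if
\begin{enumerate}
\item[(i)] $e$ avoids $D^+\cup V(Y_0)$, and $Y_0\cup\{e\}$ is stable; and
\item[(ii)] whenever $e$ is the middle edge of a link anchored at a pair $(a,b)$, at least $4k$ edges of $Y_0$ are middle edges of links anchored at $(a,b)$ of no larger cost.
\end{enumerate}
We accept if, for some $Y_0$, the leader's and admissible edges contain a perfect matching of $V\setminus V(Y_0)$. The running time is as claimed.

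Suppose that a desired matching $Y$ exists. Form $Y_0$ from $I_1$, the edges of $Y$ that meet $D^+$, and, for each $(a,b)\in D\times D^+$, the $4k$ edges of $Y$ that are the middle edges of the cheapest links anchored at $(a,b)$. If there are fewer such edges, take all of them. Then $Y_0$ is enumerated and every edge of $Y\setminus Y_0$ is admissible, so the algorithm accepts.

Conversely, suppose that the algorithm accepts, and let $Y$ consist of $Y_0$ and the admissible edges of the perfect matching. We must show that $Y$ is stable. If it is not, choose an improving cycle $\Gamma$ with as few edges of $Y\setminus Y_0$ as possible. Since $I_1\subseteq Y$, each neutral edge of $Y$ on $\Gamma$ forms a link with its two neighboring edges on $\Gamma$. Every vertex of $\Gamma$ is incident to exactly one edge of $\Gamma$ outside $Y$, and is thus an end of at most one of these links. In particular, fewer than $4k$ neutral edges of $Y$ on $\Gamma$ avoid $D^+$, because each of their links has an end in $D$.

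Assume that the link of some $e\in Y\setminus Y_0$ on $\Gamma$ is anchored at $(a,b)$. By~(ii), there is a link anchored at $(a,b)$ of no larger cost whose middle edge $e'\in Y_0$ is not on $\Gamma$. As an edge of $Y$, the edge $e'$ then has no vertex on $\Gamma$. Substituting this link gives an improving cycle with fewer edges of $Y\setminus Y_0$, a contradiction.

Hence the links of all edges of $Y\setminus Y_0$ on $\Gamma$ end at the heavy vertex, and there is at most one such edge. So $\Gamma$ is an improving cycle for $Y_0$, or for $Y_0\cup\{e\}$ with an admissible edge $e$. Both matchings are stable, which is again a contradiction.
\end{proof}

The algorithm enumerates at most $2^{|I_*|}$ sets $Y_0$. With $k=|I_*|+1$, it thus also recovers the fixed-parameter tractability of \RPM\ in $|I_*|$ from~\cite{BDLMM}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~(a) follows from Theorem~\ref{thm:maxhard}, Theorem~\ref{thm:algorithm}(a), and Proposition~\ref{prop:parameters}. Part~(b) follows from Theorems~\ref{thm:perfecthard} and~\ref{thm:perfectalg}.
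\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have classified both matching response problems under all monotone restrictions on the non-mandatory follower's edges. Table~\ref{tab:overview} lists some cases. In each case of the two dichotomies, bipartite and general graphs have the same complexity.

\begin{table}[htb]
\centering
\begin{tabular}{lll}
\toprule
Restriction on $N$ & \RM & \RPM\\
\midrule
At most $k$ edges, parameter $k$ & \fpt~\cite{BDLMM} & \fpt~\cite{BDLMM}\\
\midrule
Bounded $\lambda$, e.g., matchings or bounded vertex cover & \p & \p\\
Star forests & \np-complete & \p\\
Subgraphs of a spider & \np-complete & \p\\
Subgraphs of two disjoint spiders & \np-complete & \np-complete\\
Disjoint paths with at most three edges & \np-complete & \np-complete\\
\bottomrule
\end{tabular}
\caption{Consequences of Theorem~\ref{thm:main}, below the previously known first row. Labels are arbitrary, except that the middle edges of the legs of a spider are neutral.}
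\label{tab:overview}
\end{table}

Some questions remain open. The algorithm of Theorem~\ref{thm:algorithm}(b) relies on exact-weight matching, and we do not know a deterministic fixed-parameter algorithm with respect to $\lambda+W$. The exponent in Theorem~\ref{thm:perfectalg} may well be improvable. Finally, our dichotomies leave the mandatory edges unrestricted. It would be interesting to classify restrictions on all three types of follower's edges simultaneously; Theorem~\ref{thm:single} shows that trees with one non-neutral edge are already hard.

\appendix
\section{Appendix}

The first lemma is an algorithmic form of the frame argument of Bruhn, Heinlein, and Joos~\cite[Theorem~9]{BHJ}.

\begin{lemma}\label{lem:frame}
In polynomial time, one can compute a set $D\subseteq V(F)$ with $|D|\leq12\kappa$ such that every component of $F-D$ contains at most two terminals.
\end{lemma}
\begin{proof}
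Attach a new pendant vertex, its \emph{tip}, to each terminal, obtaining a graph $F'$. Starting with the empty graph, grow a forest $\Phi\subseteq F'$ by the following operations, for as long as one applies.
\begin{enumerate}
\item If a component of $F'-V(\Phi)$ contains three tips, add a minimal tree connecting them in that component.
\item If a path leads from a tip outside $\Phi$ to a vertex of degree two in $\Phi$ and otherwise avoids $\Phi$, add this path.
\end{enumerate}
Each operation adds a tip, so the process takes polynomial time. The forest has maximum degree at most three, its leaves are exactly its tips, and each component has at least three leaves. Let $\ell$ be the total number of leaves. Let $D$ consist of the vertices of degree three in $\Phi$ and the terminals whose tips lie in $\Phi$. Then $|D|\leq2\ell$.

Consider a component of $F-D$ that contains a terminal. The tips of its terminals lie outside $\Phi$, and any vertex that it shares with $\Phi$ has degree two in $\Phi$. As the second operation does not apply, the component avoids $\Phi$. As the first does not apply, it contains at most two terminals.

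It remains to show $\ell\leq6\kappa$. Root a component of $\Phi$ at a leaf. While at least three tips remain, cut off the subtree of a deepest vertex whose subtree contains at least three tips. Each of these subtrees contains at most four tips. If $q\geq1$ subtrees are cut off, the component thus has at most $4q+2\leq6q$ leaves. Removing the tips from all these subtrees gives disjoint connected subgraphs of $F$ with at least three terminals each. Hence $\ell\leq6\kappa$.
\end{proof}

Next, we use the theorem of Cunningham and Marsh~\cite{CM}; see also~\cite[Chapter~25]{Schrijver}. It states that, for integral $d$ and $U\subseteq V(F)$, the linear program
\begin{equation}\label{eq:dual}
\begin{aligned}
\min\quad&y(U)+\sum_B\zeta_B\,\frac{|B|-1}2\\
\text{s.t.}\quad&y_u+y_v+\sum_{B\supseteq\{u,v\}}\zeta_B\geq d(uv)\quad\text{for all edges $uv$ of $F[U]$},\qquad y,\zeta\geq0,
\end{aligned}
\end{equation}
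has an integral optimal solution of value $\mu(U)$. Here $B$ ranges over the odd subsets of $U$ with at least three elements. Laminarity in the following lemma is classical. The parity property comes from one additional uncrossing step.

\begin{lemma}\label{lem:dual}
Program~\eqref{eq:dual} has an integral optimal solution for which $\mathcal B=\{B\mid\zeta_B>0\}$ is laminar and, for all $B'\subsetneq B$ in $\mathcal B$, every component of $F[B\setminus B']$ has even order.
\end{lemma}
\begin{proof}
Among the finitely many integral optimal solutions, choose one that maximizes $y(U)$ and, subject to this, $\sum_B\zeta_B(|B|-1)^2$. Suppose that $B,B'\in\mathcal B$ violate the statement. Decrease $\zeta_B$ and $\zeta_{B'}$ by one, and increase variables by one as follows, ignoring increases of $\zeta$ on singletons. Two sets \emph{cross} if they are neither disjoint nor nested.
\begin{center}
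\begin{tabular}{lll}
\toprule
Violation & Increase $\zeta$ at & Increase $y$ on\\
\midrule
$B,B'$ cross and $|B\cap B'|$ is odd & $B\cap B'$ and $B\cup B'$ & $\emptyset$\\
$B,B'$ cross and $|B\cap B'|$ is even & $B\setminus B'$ and $B'\setminus B$ & $B\cap B'$\\
$B'\subsetneq B$, odd component $R$ of $F[B\setminus B']$ & $R$ and $B\setminus(B'\cup R)$ & $B'$\\
\bottomrule
\end{tabular}
\end{center}
In each row, the two new sets are odd and the objective value is unchanged. An edge inside both $B$ and $B'$ regains two units, and an edge inside exactly one of them regains at least one. In the last row, this uses that no edge joins $R$ to $B\setminus(B'\cup R)$. So the new solution is feasible and optimal. In the last two rows, $y(U)$ increases. In the first row, $y(U)$ is unchanged and the second quantity increases by strict convexity. This contradicts our choice.
\end{proof}

The last lemma encodes conditions on pairs of vertices by small gadgets, as is customary for factor problems; compare~\cite{Cornuejols}. Let $T_1,\dots,T_q\subseteq V$ be disjoint sets of size at most two. Each $T_i$ comes with a list of \emph{options} $(S,w)$, where $S\subseteq T_i$ and $w\in\{0,\dots,\omega\}$. We assume that, for each $i$, some subset $S_i^0\subseteq T_i$ occurs in at most one option. A \emph{selection} consists of a matching $X\subseteq I_\ell$ and one option $(S_i,w_i)$ for each $i$ such that $V(X)\cap T_i=S_i$. Its weight is $\sum_iw_i$.

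We use the following result~\cite{MVV,CGM}. Whether a graph with integer edge weights has a perfect matching of a prescribed weight can be decided by a randomized algorithm in time polynomial in the size of the graph and the largest absolute weight. The algorithm rejects all no-instances and accepts yes-instances with probability at least $1/2$.

\begin{lemma}\label{lem:selection}
\textnormal{(a)} The existence of a selection can be decided in polynomial time.
\textnormal{(b)} The existence of a selection of a given weight $b\leq\omega$ can be decided, with the same one-sided error, in time polynomial in the input size and $\omega$.
\end{lemma}
\begin{proof}
If $S_i^0$ occurs in no option, add a dummy option $(S_i^0,q\omega+1)$. A selection uses a dummy option if and only if its weight exceeds $q\omega$. Now $S_i^0$ occurs in exactly one option; let $w_i^0$ be its weight.

Start with the graph $(V,I_\ell)$, with all weights zero. For $u\in S_i^0$, let $\hat u=u$. For $u\in T_i\setminus S_i^0$, let $\hat u$ be a new vertex joined to $u$ by an edge of weight zero. Add a new vertex $c_i$ for each $i$. For each option $(S,w)$ of $T_i$ with $S\neq S_i^0$, add an \emph{option edge} of weight $w-w_i^0$. This edge is $\hat uc_i$ if $S\mathbin\triangle S_i^0=\{u\}$, and $\hat u\hat v$ if $S\mathbin\triangle S_i^0=\{u,v\}$. Declare all vertices $u$ and $\hat u$ with $u\in\bigcup_iT_i$ to be \emph{required}.

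Consider a matching that covers all required vertices, and let $X$ be its set of leader's edges. For $u\in T_i$, the vertex $\hat u$ is covered by an option edge exactly if $u\in(V(X)\cap T_i)\mathbin\triangle S_i^0$. The option edges of $T_i$ pairwise intersect, so at most one is used. If none is used, we take the option $(S_i^0,w_i^0)$. This gives a selection, and every selection arises in this way. The weight of the selection is that of the matching plus $\sum_iw_i^0$.

Finally, add a clique with as many vertices as the current graph and join it to all non-required vertices, using edges of weight zero. A matching extends by these new edges to a perfect matching if and only if it covers all required vertices. Parallel edges can be removed by subdividing them twice and putting the weight on an outer edge. Part~(a) now follows by computing a minimum-weight perfect matching, and part~(b) follows from the exact-weight algorithm.
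\end{proof}

\end{document}
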